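\documentclass[10pt,twocolumn,twoside,journal]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[1]

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\ba}{{\boldsymbol{a}}}
\newcommand{\bb}{{\boldsymbol{b}}}
\newcommand{\be}{{\boldsymbol{e}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\bp}{{\boldsymbol{p}}}
\newcommand{\bu}{{\boldsymbol{u}}}
\newcommand{\bv}{{\boldsymbol{v}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bxi}{{\boldsymbol{\xi}}}
\newcommand{\bB}{{\boldsymbol{B}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bG}{{\boldsymbol{G}}}
\newcommand{\bX}{{\boldsymbol{X}}}
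\newcommand{\bY}{{\boldsymbol{Y}}}
\newcommand{\bZ}{{\boldsymbol{Z}}}

\begin{document}

\title{A Short Proof of the Measurement Bounds for Compressive Online Robust Principal Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the separation of a frame into a sparse foreground and a low-rank background from Gaussian measurements, with earlier frames as prior information. Luong, Deligiannis, Seiler, Forchhammer, and Kaup bounded the number of measurements with which weighted $n$-$\ell_1$ minimization recovers the foreground, exactly for a static background and stably for a changing one. Their argument rests on Gordon's min--max theorem and on duality for descent cones. This paper gives a short, self-contained proof of both bounds that uses neither. The recovery error is controlled by a single minimum over the unit sphere, and one integration-by-parts identity bounds both the mean and the lower tail of that minimum. Nothing is lost in the constants. The same inequality also yields a guarantee for the penalized form of the problem.
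\end{abstract}

\begin{IEEEkeywords}
Robust PCA, prior information, $n$-$\ell_1$ minimization, measurement bounds, Gaussian interpolation.
\end{IEEEkeywords}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{R}{obust} principal component analysis (RPCA) \cite{CLMW} splits a data matrix into a sparse part and a low-rank part. In a surveillance video, these are the moving objects and the scene behind them. The compressive online RPCA method (CORPCA) of Luong \emph{et al.} \cite{Luong17,Luong18} performs the split frame by frame from a few linear measurements, helped by the frames already reconstructed. Its main guarantee, \cite[Theorem III.1]{Luong17}, says how many measurements are enough.

\textbf{Problem}. A frame $\bx+\bv\in\R^n$ is observed through $\by=\bPhi(\bx+\bv)$, where $\bPhi$ is an $m\times n$ Gaussian matrix and $m<n$. According to the guarantee, $2\alpha\log(n/\bar s)+\frac75\bar s+1$ measurements suffice to recover $\bx$ when the background $\bv$ is static. Here $\bar s$ and $\alpha$ measure how well the prior information predicts $\bx$. About $1/\rho$ times as many give an error of at most $2\sigma/(1-\sqrt\rho)$ when the measured background is known to within $\sigma$. We seek a simple and complete proof of these statements.

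\textbf{Related Works}. The proof in \cite{Luong17} has three layers. First, \cite[Corollary 3.3]{CRPW} reduces recovery to a bound on the Gaussian width of a descent cone. That corollary comes from Gordon's min--max theorem \cite{Gordon85,Gordon88} and Gaussian concentration. Second, the width is bounded, through the polar cone and the statistical dimension \cite{ALMT}, by a distance to a subdifferential. Third, the distance is computed in the manner of \cite{Stojnic09,CRPW} and estimated with two inequalities from \cite{Mota}. The companion paper \cite{Luong16} takes the same route, and Tropp \cite{Tropp} gives a concise general account of it, with Gordon's theorem as an input.

Two works are closest to our argument. Thrampoulidis, Oymak, and Hassibi \cite{TOH} keep the regularizer inside Gordon's comparison, so that no cone is needed. Stojnic \cite{Stojnic16} avoids the inner maximum of Gordon's theorem by interpolating Euclidean norms inside a soft maximum. Both ideas are used below. The two processes that we compare, including the auxiliary scalar Gaussian, are Gordon's \cite{Gordon88} in vector form. Gaussian interpolation of products goes back to Slepian \cite{Slepian} and Kahane \cite{Kahane}. The derivation of concentration from a covariance identity follows Bobkov, G\"otze, and Houdr\'e \cite{BGH}.

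\textbf{Contributions}. We prove the theorem without invoking any of these results. We still bound a mean and then a deviation, but each of the three layers is shortened or removed.
\begin{enumerate}
\item[(i)] We apply Slepian's product argument to vector-valued blocks. It has one index, uses no soft maximum, and needs only the gradient of the norm. The comparison comes down to $(1-\langle\bh,\bh'\rangle)(1-\langle\be,\be'\rangle)\ge0$ for unit vectors. The same identity, with two blocks, gives the deviation bound.
\item[(ii)] The conic layer is replaced by one use of the Cauchy--Schwarz inequality. Static and changing backgrounds, and constrained and penalized programs, all follow from the single inequality \eqref{master}.
\item[(iii)] The two inequalities from \cite{Mota} are replaced by $1-e^{-r}\le r$ and $r^2e^{-r}\le4e^{-2}$ for $r\ge0$.
\end{enumerate}

Sec.~\ref{sec:problem} fixes the setting and the precise meaning of recovery. Sec.~\ref{sec:guarantees} states and proves the bounds, and Sec.~\ref{sec:conclusion} concludes. The Gaussian identity and its two-block consequence are proved in the Appendix.

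\section{Problem Formulation}\label{sec:problem}
We describe the model in Sec.~\ref{sec:model} and the recovery programs in Sec.~\ref{sec:programs}. Only one frame is involved, so the time index is omitted.

\subsection{Measurements and Prior Information}\label{sec:model}
Fix the foreground $\bx\in\R^n$, the background $\bv\in\R^n$, foreground priors $\bz_1,\dots,\bz_J\in\R^n$, and a background prior $\bB\in\R^{n\times d}$. Put $\bz_0=\mathbf0$, $S_j=\{i:x_i\ne z_{ji}\}$, and $s_j=|S_j|$. The $n$-$\ell_1$ function is
\begin{equation}\label{penalty}
g(\bu)=\sum_{j=0}^J\beta_j\sum_{i=1}^n w_{ji}|u_i-z_{ji}|,
\end{equation}
where the $\beta_j>0$ are fixed and sum to one. As in the proof in \cite{Luong17}, the weights are evaluated at the true foreground: for a fixed $\epsilon>0$,
\[
w_{ji}=\frac{\eta_j}{|x_i-z_{ji}|+\epsilon},\quad
\eta_j=n\Big(\sum_{i=1}^n\frac1{|x_i-z_{ji}|+\epsilon}\Big)^{-1}.
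\]
Let $\hat\eta=\min_j\eta_j$, so that $w_{ji}\ge\hat\eta/\epsilon$ for $i\notin S_j$. Define
\begin{gather}
\bar s=\sum_{j=0}^J\beta_js_j,\qquad
\alpha=\frac{\epsilon^2}{\hat\eta^2}\sum_{j=0}^J\beta_j\sum_{i\in S_j}w_{ji}^2,\nonumber\\
U=2\alpha\log\frac n{\bar s}+\frac75\bar s.\label{U}
\end{gather}
We assume $\bar s>0$, so that $U$ is defined. The entries of $\bPhi$ are independent $\mathcal N(0,1/m)$ variables. This is the normalization of \cite[Corollary 3.3]{CRPW}, from which \cite{Luong17} takes its error bound.

\subsection{Recovery Programs}\label{sec:programs}
For $\lambda,\mu>0$, the CORPCA problem is
\begin{equation}\label{penalized}
\min_{\bu,\bv'}\ \tfrac12\|\bPhi(\bu+\bv')-\by\|_2^2+\lambda\mu\,g(\bu)+\mu\big\|[\bB~\bv']\big\|_*.
\end{equation}
In its constrained form, the first term is replaced by the requirement $\|\bPhi(\bu+\bv')-\by\|_2\le\sigma$. If $(\hat\bx,\hat\bv)$ solves the constrained form, then $\hat\bx$ solves
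\begin{equation}\label{constrained}
\min_{\bu}\ g(\bu)\ \text{ subject to }\ \|\bPhi(\bu+\hat\bv)-\by\|_2\le\sigma.
\end{equation}
A static background is known from the earlier frames, which is the case $\hat\bv=\bv$, $\sigma=0$.

The statement in \cite{Luong17} refers to \eqref{penalized}, but the corollary that its proof applies concerns \eqref{constrained}. The distinction matters, because the conclusion cannot hold for \eqref{penalized} with arbitrary $\mu$. Indeed, let $\bv$, $\bB$, and all $\bz_j$ vanish. Both penalties are then norms, so $(\mathbf0,\mathbf0)$ is the only minimizer when $\mu$ is large. Its background error is below every $\sigma>0$, while its foreground error is $\|\bx\|_2$. We therefore state the theorem for \eqref{constrained}, and then carry it over to \eqref{penalized} with suitable $\lambda\mu$.

\section{Performance Guarantees}\label{sec:guarantees}
Let $c_m=\sqrt2\,\Gamma(\frac{m+1}2)/\Gamma(\frac m2)$ be the mean length of a standard normal vector in $\R^m$. For $0<\rho\le1$, put
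\begin{equation}\label{Delta}
\Delta_\rho=c_m-\sqrt U-(1-\sqrt\rho)\sqrt m.
\end{equation}
The following is \cite[Theorem III.1]{Luong17}, with $1/\rho$ in \eqref{boundNoisy} in place of the larger $3/(2\rho)$. The original statement leaves the success probability implicit. Ours is the one that \cite[Corollary 3.3]{CRPW} gives for the width bound $\sqrt U$ obtained in \cite{Luong17}.

\begin{theorem}\label{main}
In the setting of Sec.~\ref{sec:problem}, the following hold.
\begin{enumerate}
\item (Static background.) Suppose that
\begin{equation}\label{boundNoiseless}
m\ge2\alpha\log\frac n{\bar s}+\frac75\bar s+1.
\end{equation}
Then $\Delta_1>0$, and with probability at least $1-e^{-\Delta_1^2/2}$, $\bx$ is the unique solution of \eqref{constrained} with $\hat\bv=\bv$ and $\sigma=0$.
\item (Changing background.) Suppose that $0<\rho<1$ and
\begin{equation}\label{boundNoisy}
m\ge\frac{2\alpha}\rho\log\frac n{\bar s}+\frac7{5\rho}\bar s+\frac1\rho.
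\end{equation}
Then $\Delta_\rho>0$, and with probability at least $1-e^{-\Delta_\rho^2/2}$,
\[
\|\hat\bx-\bx\|_2\le\frac{2\sigma}{1-\sqrt\rho}
\]
for all $\sigma$ and $\hat\bv$ with $\|\bPhi(\hat\bv-\bv)\|_2\le\sigma$ and all solutions $\hat\bx$ of \eqref{constrained}.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\rho=1$ in the static case, so that both hypotheses read $\rho m\ge U+1$. In particular, $m\ge2$ and $\bar s<m<n$. The matrix $\bG=\sqrt m\,\bPhi$ has standard normal entries. Let $\ba\in\R^m$, $\bb\in\R^n$, and $\gamma\in\R$ be standard normal, independent of each other and of $\bG$. Set
\begin{equation}\label{taukappa}
\tau=\sqrt{2\log(n/\bar s)},\qquad \kappa=\frac{\tau\epsilon}{\hat\eta\sqrt m},
\end{equation}
and $q_{ji}=(\tau\epsilon/\hat\eta)\,w_{ji}\,\mathrm{sign}(x_i-z_{ji})$. Define
\begin{align*}
D(\bh)&=\sum_{j}\beta_j\Big(\sum_{i\in S_j}q_{ji}h_i+\tau\sum_{i\notin S_j}|h_i|\Big),\\
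M&=\min_{\|\bh\|_2=1}\big\{\|\bG\bh\|_2+D(\bh)\big\}.
\end{align*}
Using $|r+h|-|r|\ge\mathrm{sign}(r)h$ on $S_j$ and $w_{ji}\ge\hat\eta/\epsilon$ off $S_j$, we get $D(\bh)\le\kappa\sqrt m\,(g(\bx+\bh)-g(\bx))$. Since $D$ is positively homogeneous, every $\bh\in\R^n$ satisfies
\begin{equation}\label{master}
\frac M{\sqrt m}\|\bh\|_2\le\|\bPhi\bh\|_2+\kappa\big(g(\bx+\bh)-g(\bx)\big).
\end{equation}
The task is thus to bound $M$ from below.

\subsubsection{Residual Expectation}
Write $r_+=\max(r,0)$, and let $R=\sum_j\beta_jR_j$, where
\[
R_j=\Big(\sum_{i\in S_j}(b_i+q_{ji})^2+\sum_{i\notin S_j}(|b_i|-\tau)_+^2\Big)^{1/2}.
\]
As $b_ih_i+\tau|h_i|\ge-(|b_i|-\tau)_+|h_i|$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\langle\bb,\bh\rangle+D(\bh)\ge-R\quad\text{whenever }\|\bh\|_2=1.
\end{equation}
Shifting the variable of integration by $\tau$ and using $r^2e^{-r}\le4e^{-2}$, we find
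\[
\E(|\gamma|-\tau)_+^2=e^{-\tau^2/2}\,\E\big[\gamma^2e^{-\tau|\gamma|}\big]\le\frac{\bar s}n\cdot\frac4{e^2\tau^2}.
\]
Also $n-\bar s=n(1-e^{-\tau^2/2})\le n\tau^2/2$. By Jensen's inequality and $2e^{-2}<2/5$,
\begin{align}
(\E R)^2&\le\sum_j\beta_j\E R_j^2\nonumber\\
&=\bar s+\tau^2\alpha+(n-\bar s)\,\E(|\gamma|-\tau)_+^2\nonumber\\
&\le\tau^2\alpha+(1+2e^{-2})\bar s\le U.\label{residual}
\end{align}

\subsubsection{Norm Comparison}
Let $\bh_1,\bh_2,\dots$ be dense in the unit sphere, and let $M_N=\min_{k\le N}\{\|\bG\bh_k\|_2+D(\bh_k)\}$. For $k\le N$, each of the vectors
\[
\bX_k=(\bG\bh_k,\gamma),\qquad \bY_k=(\ba,\langle\bb,\bh_k\rangle)
\]
is standard normal in $\R^m\times\R$. Their cross-covariances are
\begin{align*}
\E\bX_k\bX_l^\T&=\mathrm{diag}\big(\langle\bh_k,\bh_l\rangle\bI_m,\,1\big),\\
\E\bY_k\bY_l^\T&=\mathrm{diag}\big(\bI_m,\,\langle\bh_k,\bh_l\rangle\big),
\end{align*}
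with difference $\bC_{kl}=(1-\langle\bh_k,\bh_l\rangle)\,\mathrm{diag}(-\bI_m,1)$.

Take a smooth nondecreasing $\varphi:\R\to[0,1]$ with bounded derivative, and put
\[
f_k(\bp,s)=\varphi\big(\|\bp\|_2+s+D(\bh_k)\big).
\]
Wherever $\bp\ne\mathbf0$, the gradient of $f_k$ is a nonnegative multiple of $(\be,1)$, where $\be=\bp/\|\bp\|_2$. For any unit vectors $\be,\be'$,
\[
\big\langle(\be,1),\bC_{kl}(\be',1)\big\rangle
=(1-\langle\bh_k,\bh_l\rangle)(1-\langle\be,\be'\rangle)\ge0.
\]
Hence every term on the right of the interpolation identity \eqref{identity} is nonnegative, and $\E\prod_kf_k(\bX_k)\ge\E\prod_kf_k(\bY_k)$. Letting $\varphi$ tend to the indicator of $(r,\infty)$ and using \eqref{CS}, we obtain
\[
\Pr(M_N+\gamma>r)\ge\Pr(\|\ba\|_2-R>r)\quad\text{for all }r\in\R.
\]
Therefore $\E M_N\ge c_m-\E R$. Since $M_N$ decreases to $M$, monotone convergence and \eqref{residual} give
\begin{equation}\label{mean}
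\E M\ge c_m-\sqrt U.
\end{equation}

\subsubsection{Bound Derivation}
We have $c_m^2>c_mc_{m-1}=m-1$, and $\sqrt r-\sqrt{r-1}$ decreases for $r\ge1$. Thus
\begin{align*}
\Delta_\rho&>\sqrt{\rho m}-(\sqrt m-\sqrt{m-1})-\sqrt U\\
&\ge\sqrt{\rho m-1}-\sqrt U\ge0.
\end{align*}
As a minimum of $1$-Lipschitz functions of the entries of $\bG$, the quantity $M$ is $1$-Lipschitz. By \eqref{mean} and \eqref{tail} with $F=\E M-M$, the event
\begin{equation}\label{event}
M>(1-\sqrt\rho)\sqrt m
\end{equation}
has probability at least $1-e^{-\Delta_\rho^2/2}$.

Finally, $\bx$ is feasible in \eqref{constrained}, and a solution exists because $g$ is coercive. For any solution $\hat\bx$, we have $g(\hat\bx)\le g(\bx)$ and $\|\bPhi(\hat\bx-\bx)\|_2\le2\sigma$. So \eqref{master} gives
\[
\frac M{\sqrt m}\|\hat\bx-\bx\|_2\le2\sigma.
\]
On the event \eqref{event}, this forces $\hat\bx=\bx$ in the static case, and it gives the stated error bound when $\rho<1$.
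\end{proof}

Inequality \eqref{master} also applies to directions in which $g$ increases. This lets us return to the penalized problem, which the argument in \cite{Luong17} does not cover.

\begin{proposition}\label{penalizedProp}
Suppose that $\rho m\ge U+1$ and that \eqref{event} holds. Let $\kappa$ be as in \eqref{taukappa}.
\begin{enumerate}
\item If $\rho=1$, the minimizers of \eqref{penalized} with the background held at $\bv$ converge to $\bx$ as $\lambda\mu\to0$.
\item If $\rho<1$ and $\kappa\sigma/5\le\lambda\mu\le5\kappa\sigma$, every solution $(\hat\bx,\hat\bv)$ of \eqref{penalized} with $\|\bPhi(\hat\bv-\bv)\|_2\le\sigma$ satisfies $\|\hat\bx-\bx\|_2\le2\sigma/(1-\sqrt\rho)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In the first case, take $\hat\bv=\bv$ and $\sigma=0$. Put $\bh=\hat\bx-\bx$ and $r=\|\bPhi\bh\|_2$. A small step from $\hat\bx$ towards $\bx$ cannot decrease the objective. By convexity of $g$, this implies
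\begin{align*}
\lambda\mu\big(g(\hat\bx)-g(\bx)\big)
&\le-\langle\bPhi\bh+\bPhi(\hat\bv-\bv),\bPhi\bh\rangle\\
&\le\sigma r-r^2.
\end{align*}
Inserting this in \eqref{master} and maximizing over $r$, we get
\[
\frac M{\sqrt m}\|\bh\|_2\le r+\frac\kappa{\lambda\mu}(\sigma r-r^2)\le\frac{(\lambda\mu+\kappa\sigma)^2}{4\kappa\lambda\mu}.
\]
The right side is $\lambda\mu/(4\kappa)$ in the first case and at most $9\sigma/5$ in the second.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
Both CORPCA measurement bounds follow from a lower bound on one random variable, $M$. We obtained that bound from Gaussian integration by parts and elementary inequalities, without a min--max theorem or conic geometry. It also controls the penalized problem in an explicit parameter range. As in \cite{Luong17}, the weights are those of the true foreground, and the accuracy of the background estimate is a hypothesis.

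\section{Appendix}\label{sec:appendix}
The two facts below are classical \cite{Slepian,Kahane,BGH}. Their proofs complete the argument.

\subsection{Gaussian Interpolation}
\begin{proposition}\label{interpolation}
Let $\bX=(\bX_k)_{k\le N}$ and $\bY=(\bY_k)_{k\le N}$ be independent centered Gaussian vectors, each of whose blocks is standard normal in $\R^p$. Put $\bC_{kl}=\E[\bX_k\bX_l^\T-\bY_k\bY_l^\T]$ and $\bZ=\sqrt t\,\bX+\sqrt{1-t}\,\bY$. For bounded Lipschitz functions $f_k:\R^p\to\R$,
\begin{align}
&\E\prod_kf_k(\bX_k)-\E\prod_kf_k(\bY_k)\label{identity}\\
&=\sum_{k<l}\int_0^1\!\E\Big[\big\langle\nabla f_k(\bZ_k),\bC_{kl}\nabla f_l(\bZ_l)\big\rangle\!\prod_{i\ne k,l}\!f_i(\bZ_i)\Big]\mathrm dt.\nonumber
\end{align}
\end{proposition}

\begin{proof}
First let the $f_k$ be smooth with bounded derivatives, and put $H(\bZ)=\prod_kf_k(\bZ_k)$. For $0<t<1$, the chain rule and Gaussian integration by parts give
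\begin{align*}
\frac{\mathrm d}{\mathrm dt}\E H(\bZ)
&=\frac12\,\E\Big\langle\nabla H(\bZ),\frac{\bX}{\sqrt t}-\frac{\bY}{\sqrt{1-t}}\Big\rangle\\
&=\frac12\,\E\,\mathrm{tr}\big[(\mathrm{Cov}\,\bX-\mathrm{Cov}\,\bY)\nabla^2H(\bZ)\big].
\end{align*}
The diagonal blocks $\bC_{kk}$ vanish, and the blocks $(k,l)$ and $(l,k)$ contribute equally. Integrating over $t$ gives \eqref{identity}. In general, mollify the $f_k$. The functions and their gradients stay uniformly bounded and converge almost everywhere. Each $\bZ_k$ is standard normal, so dominated convergence applies to both sides.
\end{proof}

\subsection{Gaussian Concentration}
\begin{proposition}
Let $\bxi\in\R^p$ be standard normal, and let $F$ be $1$-Lipschitz with $\E F(\bxi)=0$. For $\Delta\ge0$,
\begin{equation}\label{tail}
\Pr(F(\bxi)\ge\Delta)\le e^{-\Delta^2/2}.
\end{equation}
\end{proposition}

\begin{proof}
Let $F$ be bounded, and put $L(\theta)=\E e^{\theta F(\bxi)}$ for $\theta\ge0$. Apply \eqref{identity} with $N=2$, $f_1=F$, $f_2=e^{\theta F}$, $\bX_1=\bX_2=\bxi$, and independent $\bY_1,\bY_2$. Then $\bC_{12}=\bI_p$, so
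\begin{align*}
L'(\theta)&=\theta\int_0^1\E\big[\langle\nabla F(\bZ_1),\nabla F(\bZ_2)\rangle e^{\theta F(\bZ_2)}\big]\mathrm dt\\
&\le\theta L(\theta).
\end{align*}
Hence $L(\theta)\le e^{\theta^2/2}$. This extends to unbounded $F$ by truncation, recentering, and Fatou's lemma. Markov's inequality with $\theta=\Delta$ gives \eqref{tail}.
\end{proof}

\end{document}
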